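# The Sample Cost of Counterfactual Identification Under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity constraints turn some counterfactual probabilities into signed sums of interventional probabilities, and the algorithm M-ID of Maiti, Plecko and Bareinboim finds such sums. We ask how far their statistical cost can be reduced when all variables are binary and the analyst may run any adaptive sequence of interventions. We first give a diagram on $2k+3$ variables in which M-ID identifies the joint probability of two potential outcomes, yet estimating it within a small error $\varepsilon$ takes $\Theta(9^k/\varepsilon^2)$ samples. An exponential lower bound remains when every edge is monotonic. We then show that the building blocks of M-ID are much cheaper. In any diagram, a single-component counterfactual factor that M-ID resolves by differencing $k$ variables can be estimated from $\exp\big(O(\sqrt{k\ln(1/\varepsilon)})\big)$ samples, provided $1\ll\ln(1/\varepsilon)\ll k$. In this range the worst-case constant in the exponent is exactly $\pi\sqrt2$ for unnested differences, and lies between $\pi\sqrt2$ and $2\pi$ in general. The proof also determines the leading constant for the least coefficient weight in approximate inclusion–exclusion.

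## 1 Introduction

An identification result says that a causal quantity is a function of distributions that can be sampled. It does not say how many samples are needed. For the basic objects of non-parametric counterfactual identification the difference is small. A consistent counterfactual factor (ctf-factor) on one c-component is a single interventional probability (Correa, Lee, and Bareinboim 2021), so $O(\varepsilon^{-2})$ runs of one experiment estimate it within $\varepsilon$.

Maiti, Plecko, and Bareinboim (2025), henceforth MPB, identify more factors by placing signs on edges. If $W$ is binary and monotonic in $Z$, their Difference Rule gives, for any counterfactual event $E$,

$$P(E,\,W_{z_0}=0,\,W_{z_1}=1)=P(E,\,W_{z_1}=1)-P(E,\,W_{z_0}=1).$$

Their subroutine M-REDUCE applies the rule repeatedly, and $k$ differenced variables produce $2^k$ signed terms. Their algorithm M-ID then sums products of such expressions. The resulting cancellation amplifies sampling error. This could be a defect of the formulas or a property of the queries. We show that both cases occur.

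**Example 1 (Many mediating pathways).** *Let $G_k$ have a treatment $X$, an outcome $Y$, a post-treatment variable $M$, and, for $i\in[k]=\{1,\dots,k\}$, the edges*

$$X\xrightarrow{+}Z_i\xrightarrow{+}W_i,\qquad W_i\to M,\qquad W_i\to Y.$$

*Bidirected edges join all pairs among $W_1,\dots,W_k,M$, and there are no others. Consider*

$$Q_k=P(Y_{x_0}=1,\ M_{x_1}=1). \tag{1}$$

*Dividing by $P(m_1\mid x_1)$ gives $P(Y_{x_0}=1\mid x_1,m_1)$, the form of post-treatment query in Prop. 5 of MPB.*

*M-ID identifies $Q_k$ from a positive observational distribution. One of the factors it meets is*

$$\theta_k=P\big(M_{\mathbf w=\mathbf 1}=1,\ \ W_{i[z_0]}=0,\ W_{i[z_1]}=1\ \text{for all } i\big). \tag{2}$$

*We will see that $\theta_k$ is far cheaper than its $2^k$ terms suggest, whereas $Q_k$ needs order $9^k$ samples by any method.*

Our contributions are the following.

(i) We determine the sample complexity of $Q_k$ up to a constant factor. We also prove an exponential lower bound with all edges signed (Thm. 1).

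(ii) We rewrite every binary single-component factor that M-REDUCE resolves, nested or not, as an inclusion–exclusion problem. It has at most $2k$ events, and each intersection is observable in one experiment (Lem. 2).

(iii) We find the sharp exponent of the least weight of approximate inclusion–exclusion (Thm. 2). This gives an estimator for all these factors. For $1\ll\ln(1/\varepsilon)\ll k$, its exponent is worst-case optimal without nesting, and optimal within a factor $\sqrt2$ in general (Thm. 3).

Proofs are in Appendix B.

**Preliminaries.** We use structural causal models (SCMs) and signed diagrams as in MPB. All endogenous variables are binary. An edge is *monotonic* if, for every unit, the child's mechanism is non-decreasing in that parent. Variables joined pairwise by bidirected edges may share an exogenous cause. A ctf-factor is the probability of a conjunction of terms $W_{\mathbf t}=w$, where $\mathbf t$ assigns all parents of $W$.

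A *procedure* receives $N$ independent units. For each one it chooses an intervention $do(\mathbf S=\mathbf s)$, possibly empty, and then sees all endogenous variables. The choice may be random and may depend on earlier units. Let $N(Q,\varepsilon)$ be the least $N$ for which some procedure estimates $Q$ within $\varepsilon$, with probability at least $2/3$, in every SCM compatible with the signed diagram. We write $\ell=\ln(1/\varepsilon)$.

Every function $f$ on the subsets of $[n]$ has a unique expansion $f(A)=\sum_{J\subseteq A}c_J$. Its *weight* is $\operatorname{wt}(f)=\sum_J|c_J|$. For another such function $\psi$, put

$$\|\psi\|=\sum_A|\psi(A)|,\qquad \langle\psi,f\rangle=\sum_A\psi(A)f(A),\qquad \operatorname{leak}(\psi)=\max_J\Big|\sum_{A\supseteq J}\psi(A)\Big|.$$

**Related Works.** The Difference Rule extends the argument of Imbens and Angrist (1994). Factors like (2) underlie the complier effects for factorial experiments of Blackwell (2017) and Blackwell and Pashley (2023). Hashimoto, Kawakami, and Tian (2026) study bounds and identification for joint potential outcomes under monotonicity. Boushehrian et al. (2026) show that sharp instrumental-variable bounds need exponentially many terms. Our lower bounds count samples, and they concern point-identified quantities.

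Approximate inclusion–exclusion is due to Linial and Nisan (1990), who also considered inexact intersection probabilities. It was sharpened by Kahn, Linial, and Samorodnitsky (1996). The order $\sqrt{n\ell}$ in Thm. 2 is not new. See Sherstov (2018) for approximating polynomials of small weight, and Chattopadhyay, Dahiya, and Lovett (2025) for the restriction argument that turns degree lower bounds into weight lower bounds. To our knowledge the leading constant is new.

The pairing of linear estimators with two-point lower bounds comes from Donoho and Liu (1991). Our use of it, and of complex analysis, follows work on population recovery by Moitra and Saks (2013) and Polyanskiy, Suresh, and Wu (2017).

## 2 An Exponential Lower Bound for Post-Treatment Queries

Our hard instances have a latent set $A\subseteq[k]$ of always-takers and a latent bit $B$. The treatment $X$ is an independent fair coin, and

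$$Z_i=X,\qquad W_i=Z_i\vee\mathbb 1[i\in A],\qquad M=B\prod_iW_i. \tag{3}$$

The outcome $Y$ is a fixed function of $\mathbf W$. Every edge not entering $Y$ is monotonic.

An experiment reveals $B$ only when all $W_i$ equal 1. It therefore measures the association between $B$ and $A$ only through events of the form $\{A\supseteq J\}$.

**Lemma 1 (Hiding Lemma).** *Let $r$ be a $\{0,1\}$-valued function on the subsets of $[k]$, and let $\psi\neq0$ satisfy $|\langle\psi,r\rangle|\ge8\varepsilon\|\psi\|$. Any procedure that estimates $\mathbb E[B\,r(A)]$ within $\varepsilon$, with probability at least $2/3$, in all models (3) uses*

$$N\ \ge\ \left(\frac{\langle\psi,r\rangle}{24\,\varepsilon\operatorname{leak}(\psi)}\right)^2$$

*units.*

If $Y=r(\{i:W_i=1\})$, then $Y_{x_0}=r(A)$ and $M_{x_1}=B$. The quantity in the lemma is then $Q_k$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge1$ and $0<\varepsilon\le1/32$.*

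1. *In $G_k$, M-ID identifies $Q_k$, and*
$$c\,9^k/\varepsilon^2\ \le\ N(Q_k,\varepsilon)\ \le\ C\,9^k/\varepsilon^2.$$
2. *If every directed edge of $G_k$ is assumed monotonic, then still*
$$N(Q_k,\varepsilon)\ \ge\ c\,9^{(1-400\varepsilon)k}/(k\varepsilon)^2.$$

The upper bound comes from sampling the terms that the Difference Rule produces. For this query, no other formula, experimental design or estimator improves on that by more than a constant factor in the worst case.

The difficulty does not come from conditioning on a rare event, since $Q_k$ is an unconditional probability. Nor does it come from a failure of positivity. All our lower bounds hold for procedures that need only succeed when $P(\mathbf V)>0$ (Appendix B.1).

## 3 The Cost of a Single Counterfactual Factor

### 3.1 Reducible Factors and Witnesses

We first describe the factors on which M-REDUCE succeeds.

**Definition 1 (Reducible factor).** *A ctf-factor on a variable set $\mathbf C$ is* reducible *if the following hold.*

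1. *Each $W\in\mathbf C$ occurs once, or it occurs twice as $W_{\mathbf t^0}=0,\ W_{\mathbf t^1}=1$. In the second case $\mathbf t^0\le\mathbf t^1$ are distinct and differ only in monotonic parents, and we call $W$* differenced.
2. *If two distinct members of $\mathbf C$ share a parent, all their terms give it the same value.*
3. *If $T\in\mathbf C$ occurs once, every subscript containing $T$ gives it the value in that term.*

Take a factor on one c-component that is not impossible, and apply the Simplification Rule of MPB. Their Algorithm 2 fails unless these three conditions hold: they are enforced at its lines 10, 11 and 22, respectively. So Definition 1 covers every such factor that it resolves.

A parent $T$ of a differenced $W$ is *varying* if $\mathbf t^0$ and $\mathbf t^1$ differ at $T$. By condition 2, $W$ is then the only child of $T$ in $\mathbf C$, and we write $W=\operatorname{succ}(T)$. By condition 3, a varying parent is either differenced or outside $\mathbf C$. In the latter case we call it an *instrument*.

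The differenced variables therefore form a forest. Its *roots* are those that are not varying parents. The factor is *unnested* if every differenced variable is a root, as in (2).

Each non-varying parent $T$ has one value $\tau(T)$ in all subscripts. For a variable that occurs once, $\tau$ also denotes the value in its term. For a root with no child in $\mathbf C$, set $\tau=1$.

Fix a unit. For a differenced $W$, let $f_W$ be its mechanism with the non-varying parents held at $\tau$. This is a monotone function of the varying parents. Given instrument values $\mathbf z$, evaluating the functions $f_W$ along the forest gives values $W[\mathbf z]$. We write $W[b]$ when every instrument equals $b\in\{0,1\}$, and use the same notation for the instruments themselves.

**Definition 2 (Witness).** *For a differenced $W$, the pair $(W,b)$ is a* witness *for a unit if $T[b]=b$ for every varying parent $T$ of $W$, but $W[b]=1-b$.*

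Witnesses with $b=0$ and $b=1$ are defined in different worlds. However, a witness forces $f_W$ to be constant. The instruments upstream of $W$ can then be changed without affecting anything downstream. This lets one experiment check any set of witnesses.

**Lemma 2 (Witness Lemma).** *Consider a reducible factor $\theta$ with $k$ differenced variables and $k_0$ roots, in any diagram. Let $\mathcal I$ be the set of pairs $(W,b)$ with $W$ differenced, omitting $(R,\tau(R))$ for each root $R$. Thus $|\mathcal I|=2k-k_0$. Let $A\subseteq\mathcal I$ be the unit's set of witnesses in $\mathcal I$. There is an event $E$ such that:*

1. *$\theta=P(E,\ A=\emptyset)$.*
2. *For each $J\subseteq\mathcal I$, $P(E,\ A\supseteq J)$ is the probability of an observable event $O_J$ under one intervention on $\mathbf{Pa}(\mathbf C)\setminus\mathbf C$.*

These interventions give the distribution $P_{\mathbf V\setminus\mathbf C}(\mathbf C)$ that M-ID already uses. No variable in $\mathbf C$ is manipulated.

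### 3.2 Approximate Differences of Least Weight

Suppose that coefficients $c_J$ satisfy

$$\Big|\sum_{J\subseteq A}c_J-\mathbb 1[A=\emptyset]\Big|\le\varepsilon\qquad\text{for all }A\subseteq[n]. \tag{4}$$

Taking $n=|\mathcal I|$, Lem. 2 shows that $\sum_Jc_JP(O_J)$ is within $\varepsilon$ of $\theta$. Let $w_n(\varepsilon)$ be the least weight $\sum_J|c_J|$ subject to (4).

**Theorem 2.** *As $\min(\ell,n/\ell)\to\infty$:*

(a) *Some solution of (4) has weight at most $\exp\big((\pi/\sqrt2+o(1))\sqrt{n\ell}\big)$.*

(b) *Some $\psi$ has $\psi(\emptyset)=1$, $\|\psi\|\le1/\varepsilon$ and $\operatorname{leak}(\psi)\le\exp\big(-(\pi/\sqrt2-o(1))\sqrt{n\ell}\big)$.*

*Consequently $\ln w_n(\varepsilon)=(\pi/\sqrt2+o(1))\sqrt{n\ell}$.*

Both objects are built from the function $\exp(i\lambda\operatorname{artanh}\zeta)$ on the unit disc. Part (a) gives an estimator through Lem. 2, and part (b) gives hard models through Lem. 1.

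**Theorem 3.** *In parts 1 and 2, let $\min(\ell,k/\ell)\to\infty$.*

1. *Uniformly over all diagrams and all reducible factors $\theta$ with $k$ differenced variables and $k_0$ roots,*
$$\ln N(\theta,\varepsilon)\le(\pi\sqrt2+o(1))\sqrt{(2k-k_0)\,\ell}.$$
2. *For the factor (2), even with every edge of $G_k$ monotonic,*
$$\ln N(\theta_k,\varepsilon)=(\pi\sqrt2+o(1))\sqrt{k\ell}.$$
3. *For all $k\ge1$ and $\varepsilon\le(2/3)^k/8$, we have $N(\theta_k,\varepsilon)=\Theta(4^k/\varepsilon^2)$.*

The limit is uniform, so $\ell$ may grow arbitrarily slowly. In particular, for every sufficiently small fixed $\varepsilon$, the worst reducible factor costs $e^{\Theta(\sqrt k)}$ samples. Part 3 shows that the exact $2^k$-term formula becomes optimal for $\theta_k$ at exponentially small error.

## 4 Conclusions

The Difference Rule can be improved substantially on individual factors, but the improvement does not extend to whole queries. At small fixed accuracy, every reducible factor with $k$ differenced variables costs $e^{O(\sqrt k)}$ samples. A query with only two potential outcomes, assembled from such factors, can cost order $9^k$.

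For nested factors we have not determined the worst-case constant within $[\pi\sqrt2,\,2\pi]$. Our lower bounds are worst-case statements that use a confounder shared by many variables. They cover ordinary interventions, and do not cover designs that record a variable's natural value while also overriding it.

# Supplementary Material

## A Background

**Weights.** We have $\mathbb 1[J\subseteq A]\,\mathbb 1[J'\subseteq A]=\mathbb 1[J\cup J'\subseteq A]$. Hence

$$\operatorname{wt}(fg)\le\operatorname{wt}(f)\operatorname{wt}(g),\qquad \operatorname{leak}(\psi g)\le\operatorname{leak}(\psi)\operatorname{wt}(g). \tag{5}$$

The function $A\mapsto|A|$ on subsets of $[n]$ has weight $n$. We regard a function of $t$ as a function of $A$ through $t=|A|$.

**Chebyshev polynomials.** Let $d$ be odd and $T_d(y)=\sum_ja_jy^j$. Then $T_d(y)/(dy)$ is an even polynomial equal to $\pm1$ at 0. Moreover $|T_d(y)|\le\min(1,d|y|)$ on $[-1,1]$, and for $x\ge0$,

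$$\sum_j|a_j|x^j=|T_d(ix)|\le\big(x+\sqrt{1+x^2}\big)^d.$$

**Testing.** The affinity of two laws is $\alpha=\sum_o\sqrt{p(o)q(o)}$. Their total variation distance is at most $\sqrt{1-\alpha^2}$. If every available experiment has affinity at least $\alpha_0$, an adaptive transcript of length $N$ has affinity at least $\alpha_0^N$. This follows by summing over the last outcome and using induction.

**Poisson tail.** $P(\mathrm{Poi}(K)\ge K+D)\le\exp\big(-D^2/(2(K+D))\big)$.

## B Proofs

### B.1 Proof of Lem. 1

Put $\delta=2\varepsilon/|\langle\psi,r\rangle|$, so that $\delta\le1/(4\|\psi\|)$. Define two models of the form (3) by

$$P^\pm(A,\,B=b)=\tfrac12\mu(A)\pm(2b-1)\,\delta\,\psi(A),\qquad \mu(A)=\tfrac12\mathbb 1[A=[k]]+\frac{|\psi(A)|}{2\|\psi\|}.$$

These are probability laws, and $A$ has law $\mu$ under both. Their values of $\mathbb E[B\,r(A)]$ differ by $4\varepsilon$. Thresholding the estimate at the midpoint gives a test with both error probabilities at most $1/3$. The transcripts therefore have total variation at least $1/3$, and affinity at most $\sqrt{8/9}\le17/18$.

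Fix an intervention. All variables other than $M$ are functions of $(A,X)$, so their joint law is the same in both models. If the intervention sets $M$, or sets some $W_i$ to 0, the two outcome laws coincide.

Otherwise condition on $(X,\mathbf Z)$, which is independent of $(A,B)$. Let $J$ contain those $i$ for which $Z_i=0$ and $W_i$ is not set. Then $\mathbf W=\mathbf 1$ exactly when $A\supseteq J$. Outside this event $M=0$, and the laws agree.

The two outcomes with $\mathbf W=\mathbf 1$ have probabilities $p/2\pm\delta m$, in opposite orders under the two models. Here $p=\mu(A\supseteq J)\ge1/2$ and $m=\sum_{A\supseteq J}\psi(A)$. Thus

$$1-\alpha=p-\sqrt{p^2-4\delta^2m^2}\le\frac{4\delta^2m^2}{p}\le8\delta^2\operatorname{leak}(\psi)^2\le\tfrac12.$$

The transcript has affinity at least $1-8N\delta^2\operatorname{leak}(\psi)^2$. Hence $N\ge(12\,\delta\operatorname{leak}(\psi))^{-2}$, as claimed. □

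**Positivity.** Replace each mechanism, independently with probability $\gamma$, by a constant chosen by a fair coin. This preserves the diagram and its signs, and makes $P(\mathbf V)$ positive. For fixed $N$, the queries and transcript laws are continuous in $\gamma$. The gap $4\varepsilon$ exceeds $2\varepsilon$, so a procedure valid for all positive models gives the same test as $\gamma\to0$.

### B.2 Proof of Thm. 1

**Identification.** Unnesting and factorizing gives

$$Q_k=\sum_{\mathbf z,\mathbf z',\mathbf w,\mathbf w'}P(Y_{\mathbf w}=1)\;P\big(M_{\mathbf w'}=1,\ W_{i[z_i]}=w_i,\ W_{i[z_i']}=w'_i\ \forall i\big)\prod_iP\big(Z_{i[x_0]}=z_i,\ Z_{i[x_1]}=z'_i\big).$$

Once impossible terms are removed, $\mathbf z\le\mathbf z'$ and $\mathbf w\le\mathbf w'$, with $w_i=w_i'$ whenever $z_i=z_i'$. If $w_i=w_i'$, simplification leaves one term for $W_i$, with value $w_i'$. Otherwise the Difference Rule gives two branches, each with value $1=w_i'$. Every branch thus agrees with the subscript of $M$.

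The factors for the $Z_i$ reduce in the same way. Each remaining term is an interventional probability of an entire c-component of $G_k$. Such terms are identified from a positive $P(\mathbf V)$ (Tian and Pearl 2002).

**Upper bound.** Let $h(\mathbf w)=P(Y_{\mathbf w}=1)$. For $\mathbf z\le\mathbf z'$, put

$$q(\mathbf z,\mathbf z')=\mathbb E\big[h(\mathbf W_{\mathbf z})\,M_{\mathbf W_{\mathbf z'}}\big]\in[0,1].$$

Then $Q_k=\mathbb E\,q(\mathbf Z_{x_0},\mathbf Z_{x_1})$.

The pairs $(Z_{i[x_0]},Z_{i[x_1]})$ are independent, and by monotonicity each law is determined by its two means. Estimate all the means from $n_0$ units under each of $do(x_0)$ and $do(x_1)$, and sort each pair of estimates. The resulting product law has expected total variation error at most $k/\sqrt{n_0}$. With $n_0=O(k^2/\varepsilon^2)$, this error is at most $\varepsilon/2$ with probability $5/6$.

Draw $(\mathbf z,\mathbf z')$ from the estimated law. For bits $a\le a'$ and any function $\phi$,

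$$\phi(a,a')=\phi(0,a')-a\,\phi(0,a)+a\,\phi(1,a).$$

Apply this to $h(\mathbf w)M_{\mathbf w'}$ in every coordinate with $z_i<z_i'$, taking $(a,a')=(W_{i[z_0]},W_{i[z_1]})$. This writes $q(\mathbf z,\mathbf z')$ as at most $3^k$ signed terms. Each term involves each $W_i$ under only one value of $Z_i$, and that value of $W_i$ is the one passed to $M$.

Two units therefore give an unbiased estimate of a term, bounded by 1 in absolute value. On the first unit, set $\mathbf Z$ and record $(\mathbf W,M)$. On the second, set $\mathbf W$ to the resulting argument of $h$ and record $Y$.

Choosing a term uniformly and rescaling gives an unbiased estimate of $q$ bounded by $3^k$. Average $O(9^k/\varepsilon^2)$ repetitions, each with a fresh $(\mathbf z,\mathbf z')$. By Chebyshev's inequality, the additional error is at most $\varepsilon/2$ with probability $5/6$.

**Lower bound in part 1.** Take the product function

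$$\psi_*(A)=(-1/3)^{|A|}(2/3)^{k-|A|}. \tag{6}$$

Then $\|\psi_*\|=1$. Also $\sum_{A\supseteq J}\psi_*(A)=(-1)^{|J|}3^{-k}$, so $\operatorname{leak}(\psi_*)=3^{-k}$.

Let $r(A)=\mathbb 1[|A|\text{ is even}]$ define the mechanism of $Y$. Then $\langle\psi_*,r\rangle=(1+3^{-k})/2\ge1/2$. Lem. 1 gives $N\ge9^k/(48\varepsilon)^2$.

**Lower bound in part 2.** We now need a monotone $r$. Let $b(t)$ be the probability mass function of $\mathrm{Bin}(k,1/3)$, and let $t_*$ be a mode, so $b(t_*)\ge1/(k+1)$. Let $d$ be the least odd integer with $d\ge128\varepsilon k$. Put

$$H(t)=\Big(\frac{T_d(y)}{dy}\Big)^2,\qquad y=\frac{t-t_*}{k},\qquad \psi=\frac{\psi_*H}{b(t_*)}.$$

Since $y$ has weight at most 2, we have $\operatorname{wt}(H)\le(2+\sqrt5)^{2d}\le25^d$. By (5),

$$\operatorname{leak}(\psi)\le(k+1)\,3^{-k}\,25^d.$$

Next, $H(t)\le\min\{1,\ k^2/(d(t-t_*))^2\}$. Comparing with an integral gives

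$$\|\psi\|\le\sum_{t=0}^kH(t)\le1+4k/d.$$

Hence $8\varepsilon\|\psi\|\le1/2$.

The sum of $\psi$ over sets of size $t_*$ is $\pm1$. So one of the two monotone functions $r=\mathbb 1[|A|\ge t_*]$ and $r=\mathbb 1[|A|\ge t_*+1]$ has $|\langle\psi,r\rangle|\ge1/2$. Lem. 1 gives

$$N\ge\frac{9^k\,625^{-d}}{(48(k+1)\varepsilon)^2}.$$

Finally, $625<9^3$ and $d\le128\varepsilon k+2$. □

### B.3 Proof of Lem. 2

Let $S$ be the event that the terms of all variables occurring once hold. Let $E$ be the event that $S$ holds and $R[\tau(R)]=\tau(R)$ for every root $R$.

**Part 1.** The two terms of a differenced $W$ say that $f_W(b,\dots,b)=b$ for $b=0,1$. If all these terms hold, there is no witness, and $W[b]=b$ for every $W$ and $b$. Conversely, suppose there is no witness. Induction along the forest gives $W[b]=b$ throughout, so all these terms hold. On $E$, the omitted pairs $(R,\tau(R))$ are not witnesses. The event defining $\theta$ is therefore $E\cap\{A=\emptyset\}$.

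**Part 2.** If $(W,b)$ is a witness, then $f_W(b,\dots,b)=1-b$, and monotonicity gives $f_W\equiv1-b$. So if $J$ contains both $(W,0)$ and $(W,1)$, we may take $O_J$ to be empty. Assume it does not.

Consider the intervention that sets the instruments to $\mathbf z$ and the other variables of $\mathbf{Pa}(\mathbf C)\setminus\mathbf C$ to $\tau$. Call its outcome *regular* if every root and every variable occurring once takes its value $\tau$.

Proceed through $\mathbf C$ in topological order. Until the first such variable departs from $\tau$, all non-varying parents have their prescribed values. It follows that

$$\text{the outcome is regular}\iff S\text{ holds and }R[\mathbf z]=\tau(R)\text{ for all roots }R. \tag{7}$$

In a regular outcome, each differenced $W$ equals $W[\mathbf z]$.

Now assign levels $\beta(W)$, starting from the roots:

- If $(W,b)\in J$, set $\beta(W)=b$.
- Otherwise, if $W$ is a root, set $\beta(W)=\tau(W)$.
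- Otherwise, set $\beta(W)=\beta(\operatorname{succ}W)$.

Let $\mathbf z_J$ give each instrument $T$ the value $\beta(\operatorname{succ}T)$. Under this intervention, let $O_J$ be the event that the outcome is regular and that, for each $(W,b)\in J$, the varying parents of $W$ equal $b$ while $W=1-b$.

Each of $O_J$ and $E\cap\{A\supseteq J\}$ implies that $f_W\equiv1-b$ for all $(W,b)\in J$. It suffices to compare them on units with this property. For such a unit we claim that

$$T[\mathbf z_J]=T[\beta(\operatorname{succ}T)]\ \text{ for varying }T,\qquad R[\mathbf z_J]=R[\tau(R)]\ \text{ for roots }R. \tag{8}$$

For instruments this is the definition of $\mathbf z_J$. For a variable appearing in $J$, it holds because its function is constant. For any other differenced $W$, induction gives $T[\mathbf z_J]=T[\beta(W)]$ for all its varying parents. Hence $W[\mathbf z_J]=W[\beta(W)]$, which is (8) by the definition of $\beta(W)$.

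By (7) and (8), regularity is equivalent to $E$. Given regularity, (8) shows that the remaining conditions in $O_J$ say exactly that every member of $J$ is a witness. □

### B.4 Proof of Thm. 2

We work along any sequence with $\ell\to\infty$ and $\ell/n\to0$. Let $D=\lceil n^{7/8}\ell^{1/8}\rceil$. Then

$$\ell=o(D),\qquad D=o(n),\qquad \sqrt{n\ell}=o(D^2/n).$$

Call a quantity *negligible* if its modulus is eventually at most $e^{-cD^2/n}$ for a fixed $c>0$. It stays negligible after multiplication by $e^{O(\sqrt{n\ell})}$, and in particular by powers of $n$.

Fix $\eta\in(0,1)$ and choose:

- for part (a), $K=n+3D$ and $s=\sqrt{2(1+\eta)\ell}$;
- for part (b), $K=n-2D$ and $s=\sqrt{2(1-\eta)\ell}$.

In both cases set

$$\lambda=2s\sqrt K\,(1+s^2/K),\qquad L=e^{\pi\lambda/4}=\exp\Big(\big(\tfrac{\pi}{\sqrt2}+o(1)\big)\sqrt{(1\pm\eta)\,n\ell}\Big). \tag{9}$$

Since $\eta$ is arbitrary, it suffices to obtain weight at most $L^{1+o(1)}$ in (a) and leak at most $L^{-1+o(1)}$ in (b).

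**Step 1: An analytic function.** Let $G(\zeta)=\exp(i\lambda\operatorname{artanh}\zeta)$ for $|\zeta|<1$, and $G(\zeta)=0$ otherwise. In the disc,

$$\operatorname{Im}\operatorname{artanh}(u+ih)=\tfrac12\arctan\frac{2h}{1-u^2-h^2}.$$

Hence $|G|\le L$. The limits of $G$ from inside the disc have modulus $1/L$ on the open upper semicircle. Also

$$|G(u+ih)|\le G(ih)=e^{-\lambda\arctan h}\qquad(u\in\mathbb R,\ 0\le h<1). \tag{10}$$

Let $\widetilde G(\zeta)=\sum_{j\le2D}g_j\zeta^j$ be the Taylor polynomial of $G$. Cauchy's estimate gives $|g_j|\le L$. The even coefficients are those of $\cos(\lambda\operatorname{artanh}\zeta)$, so they are real. We have

$$|\widetilde G(\zeta)-G(\zeta)|\le(2D+2)\,L\,|\zeta|^{2D}\qquad(\zeta\in\mathbb C). \tag{11}$$

Inside the disc this is the Schwarz lemma. Outside, it follows from the coefficient bound.

**Step 2: Smoothing.** For each integer $t\ge0$, let $(\xi_t,\xi'_t)$ have the planar density

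$$p_t(u,v)=\frac{(u^2+v^2)^t\,e^{-u^2-v^2}}{\pi\,t!}.$$

The squared radius $\Gamma_t=\xi_t^2+\xi_t'^2$ has the Gamma law of shape $t+1$. Thus $\mathbb E\,\Gamma_t^j=(t+1)\cdots(t+j)$.

Let $t\le K-3D$ and $0\le h\le s$. Minkowski's inequality gives

$$\mathbb E|\xi_t+ih|^{2D}\le(t+D+s^2)^D\le(K-D)^D.$$

By (11), uniformly in such $t$ and $h$,

$$\mathbb E\,\Big|(\widetilde G-G)\Big(\frac{\xi_t+ih}{\sqrt K}\Big)\Big|\le(2D+2)\,L\,e^{-D^2/K}, \tag{12}$$

which is negligible.

Define $I_t=\mathbb E\,\widetilde G(\xi_t/\sqrt K)$. This is real, because odd moments vanish. We claim that

$$I_0=e^{-(1+o(1))s^2},\qquad \max_{0\le t\le K-3D}|I_t|\le e^{-(1/2+o(1))s^2}. \tag{13}$$

The second estimate is modelled on the classical bound $|L_t(x)|\le e^{x/2}$ for Laguerre polynomials.

*The second estimate.* The integrand defining $I_t$ is a polynomial times a Gaussian. We may therefore shift $u$ to $u+ih$, and we take $h=s/2$. Factoring $(u+ih)^2+v^2$ into linear terms gives

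$$|p_t(u+ih,v)|=e^{2h^2}\sqrt{p_t(u,v+h)\,p_t(u,v-h)}.$$

Apply Cauchy–Schwarz in $v$, followed by (10) and (12):

$$|I_t|\le e^{2h^2}\,\mathbb E\Big|\widetilde G\Big(\frac{\xi_t+ih}{\sqrt K}\Big)\Big|\le\exp\Big(\frac{s^2}2-\lambda\arctan\frac{s}{2\sqrt K}\Big)+\text{negligible}.$$

By (9), the exponent is $-(1/2+o(1))s^2$.

*The first estimate.* The variable $\xi_0$ has density $e^{-u^2}/\sqrt\pi$. Shift $u$ to $u+is$, and then replace $\widetilde G$ by $G$ using (12). Up to a negligible error,

$$I_0=e^{s^2}G\Big(\frac{is}{\sqrt K}\Big)\int\frac{e^{-u^2}}{\sqrt\pi}\,\Phi(u)\,du,\qquad \Phi(u)=e^{-2ius}\,\frac{G((u+is)/\sqrt K)}{G(is/\sqrt K)}.$$

By (10), $|\Phi|\le1$. The choice of $\lambda$ cancels the linear term of $\log\Phi$ at $u=0$. For fixed $u$, Taylor's theorem then gives $\log\Phi(u)=O(\lambda u^2/K)\to0$. The integral tends to 1 by dominated convergence. The factor in front of it is

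$$\exp\big(s^2-\lambda\arctan(s/\sqrt K)\big)=e^{-(1+o(1))s^2}.$$

This proves (13).

**Step 3: Part (a).** Define

$$F(t)=\sum_{j=0}^Dg_{2j}\binom{2j}{j}4^{-j}\,\frac{t(t+1)\cdots(t+j-1)}{K^j}.$$

Then $F(0)=1$. The average of $\cos^{2j}$ over a circle is $\binom{2j}{j}4^{-j}$, so $F(t)=I_{t-1}$ for $t\ge1$. By (13), eventually

$$|F(t)|\le e^{-(1+\eta+o(1))\ell}\le\varepsilon\qquad(1\le t\le n).$$

Each factor $(t+i)/K$ with $i\le D$ has weight at most 1. By (5), $\operatorname{wt}(F)\le(D+1)L$. This proves (a).

**Step 4: A function with small leak.** Now $K=n-2D$. For all $t\ge0$ put

$$\varphi(t)=\mathbb E\big[G(\xi_t/\sqrt K)\,\mathbb 1[\Gamma_t<K]\big].$$

It is real by symmetry. Since $|G|=1$ on $(-1,1)$,

$$|\varphi(t)|\le\int_0^K\frac{e^{-y}y^t}{t!}\,dy\le1. \tag{14}$$

For $t\le K-3D=n-5D$, Markov's inequality gives $P(\Gamma_t\ge K)\le((t+D)/K)^D$, which is negligible. Together with (12), this makes $\varphi(t)-I_t$ negligible. So (13) holds with $\varphi(t)$ in place of $I_t$.

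Let $\psi_0(A)=\varphi(|A|)/\binom n{|A|}$, and write $(t)_j=t(t-1)\cdots(t-j+1)$. For $|J|=j$,

$$\sum_{A\supseteq J}\psi_0(A)=\sum_{t=0}^n\varphi(t)\frac{(t)_j}{(n)_j}. \tag{15}$$

*Case $j\le D$.* We have $\sum_{t\ge0}(t)_j\,p_t(u,v)=(u^2+v^2)^j/\pi$. Rescale to the unit disc and substitute $v=x\sqrt{1-u^2}$ to get

$$\sum_{t\ge0}\varphi(t)(t)_j=\frac{K^{j+1}}\pi\int_{-1}^1\!\int_{-1}^1\big(x^2+(1-x^2)u^2\big)^j\sqrt{1-u^2}\;G(u)\,du\,dx.$$

As a function of $u$, the integrand is bounded and analytic in the disc. It extends continuously to the circle except possibly at $\pm1$. Move the $u$-contour to the upper semicircle. There the three factors have moduli at most $1$, $\sqrt2$ and $1/L$. The sum therefore has modulus at most $3K^{j+1}/L$.

By (14), the terms with $t>n$ contribute at most

$$\int_0^Ky^j\,P(\mathrm{Poi}(y)>n-j)\,dy\le K^{j+1}e^{-D^2/(2n)}.$$

Since $(n)_j\ge K^j$, the modulus of (15) is at most $3K/L$ plus a negligible term.

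*Case $j>D$.* For $0\le t\le n$ we have $0\le(t)_j/(n)_j\le(t)_D/(n)_D$. By (14), $\sum_t|\varphi(t)|(t)_D\le K^{D+1}$. So (15) has modulus at most

$$K\Big(\frac K{n-D}\Big)^D\le Ke^{-D^2/n},$$

which is negligible.

The two cases give $\operatorname{leak}(\psi_0)\le4K/L$ eventually.

**Step 5: Part (b).** It remains to control the norm. Let $m=\lceil s^2\rceil$, let $d$ be the least odd integer with $d\ge\sqrt n$, and put

$$H(t)=\Big(1-\frac tn\Big)^m\left(\frac{T_d(\sqrt{t/n})}{d\sqrt{t/n}}\right)^4.$$

This is a polynomial in $t/n$ with $H(0)=1$. It satisfies

$$\operatorname{wt}(H)\le2^m(1+\sqrt2)^{4d}=e^{o(\sqrt{n\ell})},\qquad 0\le H(t)\le\frac{(1-t/n)^m}{t^2}\quad(1\le t\le n).$$

For $t\le n-5D$, bound $\varphi(t)$ by (13). For larger $t$, use $|\varphi(t)|\le1$ and $(1-t/n)^m\le(5D/n)^m\le e^{-s^2}$. Since $\sum t^{-2}$ converges,

$$\|\psi_0H\|\le e^{-(1/2+o(1))s^2}.$$

Set $\psi=\psi_0H/\varphi(0)$. Then $\psi(\emptyset)=1$, and eventually

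$$\|\psi\|\le e^{(1/2+o(1))s^2}=e^{(1-\eta+o(1))\ell}\le1/\varepsilon.$$

By (5), $\operatorname{leak}(\psi)\le L^{-1}e^{o(\sqrt{n\ell})}$. This proves (b).

Finally, let $f(A)=\sum_{J\subseteq A}c_J$ satisfy (4), and take $\psi$ from (b) with $2\varepsilon$ in place of $\varepsilon$. Then

$$\tfrac12\le\langle\psi,f\rangle\le\operatorname{wt}(f)\operatorname{leak}(\psi).$$

This gives the matching lower bound on $w_n(\varepsilon)$. □

### B.5 Proof of Thm. 3

**Part 1.** Take coefficients $c_J$ from Thm. 2(a) with $n=2k-k_0$ and error $\varepsilon/2$, and let $w$ be their weight. For each unit, draw $J$ with probability $|c_J|/w$, run the experiment of Lem. 2, and record $w\operatorname{sign}(c_J)\,\mathbb 1[O_J]$.

By Lem. 2, the mean of this statistic is

$$\mathbb E\Big[\mathbb 1[E]\sum_{J\subseteq A}c_J\Big],$$

which is within $\varepsilon/2$ of $\theta$. Its variance is at most $w^2$, so $\lceil12w^2/\varepsilon^2\rceil$ units suffice. Take logarithms and use $\ell=o(\sqrt{k\ell})$.

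**Part 2.** The factor $\theta_k$ is reducible with $k_0=k$, so part 1 gives the upper bound. For the lower bound, take $Y$ constant in (3), so that all edges are monotonic. In these models $\theta_k=\mathbb E[B\,\mathbb 1[A=\emptyset]]$.

Apply Lem. 1 with $r=\mathbb 1[A=\emptyset]$ and with $\psi$ from Thm. 2(b) at error $8\varepsilon$. This gives

$$N\ge(24\,\varepsilon\operatorname{leak}(\psi))^{-2}\ge\exp\big((\pi\sqrt2-o(1))\sqrt{k\ell}\big).$$

**Part 3.** The exact coefficients $c_J=(-1)^{|J|}$ have weight $2^k$. The estimator of part 1 then gives $N=O(4^k/\varepsilon^2)$.

For the lower bound, use $\psi_*$ from (6) with $r=\mathbb 1[A=\emptyset]$. Here $\langle\psi_*,r\rangle=(2/3)^k\ge8\varepsilon\|\psi_*\|$ and $\operatorname{leak}(\psi_*)=3^{-k}$. Lem. 1 gives $N\ge4^k/(24\varepsilon)^2$. □
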